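# Volume-Optimal Two-Row Inequalities for a Given Lattice Width and Diameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey and Wolsey lifted integer variables into the inequalities of maximal lattice-free triangles. The continuous coefficients of these inequalities cannot be improved. We ask what the integer coefficients pay for this, and whether another two-row inequality pays less. Strength is measured by the volume cut off, a criterion for which the one-row Gomory cut is known to be optimal.

Let $1<\omega\le 2$, and consider the minimal two-row inequalities whose lattice-free set has lattice width and lattice diameter at least $\omega$. We prove that the coefficient of a uniformly random integer column is dominated in the convex order by $(1-1/\omega)U_1+U_2/\omega$, where $U_1,U_2$ are independent and uniform on $[0,1]$. The unique lifting functions of triangles of types 1 and 2 with lattice width $\omega$ attain this bound, and so maximize the volume in this class. We determine all cases of equality; none comes from a triangle of type 3. For lattice widths above 2, we show that among inequalities with a maximal lattice-free set, the optimum is attained by the one-point fill-in function of a symmetric triangle of type 3.

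## 1 Introduction

Dey and Wolsey [8, 9] studied valid inequalities $\sum\phi(u)x(u)+\sum\pi(v)y(v)\ge1$ for the system

$$f+\sum_{u\in I^2}u\,x(u)+\sum_{v\in\mathbb R^2}v\,y(v)\in\mathbb Z^2,\qquad x(u)\in\mathbb Z_+,\quad y(v)\in\mathbb R_+. \tag{1}$$

Here $I^2=\mathbb R^2/\mathbb Z^2$, $f\notin\mathbb Z^2$, and $x,y$ have finite support. They take the set $P(\pi)=\{f+v:\pi(v)\le1\}$ to be a maximal lattice-free triangle and look for a minimal $\phi$. For triangles of types 1 and 2 there is exactly one. For type 3 they construct one, under an additional hypothesis, by fill-in from a single point.

Later work characterized unique lifting in any dimension [1, 4] and studied when one lifted variable determines all the others [6]. Comparisons of strength between families of two-row cuts, such as [3, 11], concern the continuous variables.

For the integer variables, Basu, Conforti, Di Summa and Zambelli [5] proposed the criterion

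$$\operatorname{Vol}(\phi)=-\int_{I^2}\ln\phi(u)\,du .$$

This is the logarithm of the geometric mean of the edge lengths $1/\phi(u)$ of the simplex that the inequality cuts from the orthant. For two rows, their result reads as follows.

**Theorem 1 (Basu et al. [5]).** *Every measurable minimal $\phi$ satisfies $\operatorname{Vol}(\phi)\le1$. The Gomory mixed integer function attains equality.* □

The set $P(\pi)$ of the Gomory function is a split, which has lattice width 1. But one reason for using two rows is to obtain a set $P(\pi)$ that is wide in every lattice direction. This suggests a question: *how much volume can be cut off when $P(\pi)$ is required to be wide, and are the lifted triangles the best way to do it?* We prove two results.

1. Let $1<\omega\le2$. Among all minimal inequalities for which $P(\pi)$ has lattice width and lattice diameter at least $\omega$, the lifted triangles of types 1 and 2 with lattice width $\omega$ are optimal. Here $P(\pi)$ need not be maximal or polyhedral. The optimal value decreases from $1$ to $\frac32-\ln2$ as $\omega$ goes from 1 to 2.
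2. Let $2<w\le1+2/\sqrt3$, the largest possible lattice width [12]. Among minimal inequalities for which $P(\pi)$ is maximal lattice-free with lattice width at least $w$, a fill-in function from [8, Theorem 6] is optimal.

Both results hold with any continuous convex function in place of $-\ln$. The optimal sets are those that Averkov and Wagner [2] found to have the largest area for their lattice width. The area of $P(\pi)$ describes the sublevel sets of $\phi$ near level zero. We must control them at all levels, where they need not be convex or connected.

Sect. 2 collects definitions and known results. Sect. 3 proves the bound in the first result, and Sect. 4 determines when it is tight. Sect. 5 gives a separate bound for triangles of type 3, from which Sect. 6 derives the second result. Sect. 7 lists the cases that remain open.

## 2 Preliminaries

We regard functions on $I^2$ as periodic functions on $\mathbb R^2$. We write $\mathbb P$ for reduction modulo $\mathbb Z^2$ and $|X|$ for Lebesgue measure. Put $r=\mathbb P(-f)$ and $K=P(\pi)-f$. The trivial fill-in function is $\phi^{\bar0}(u)=\inf_{z\in\mathbb Z^2}\pi(u+z)$. A valid pair $(\phi,\pi)$ of nonnegative functions is *minimal* if no other valid pair is pointwise at most $(\phi,\pi)$.

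**Theorem 2 (Johnson [13]).** *If $(\phi,\pi)$ is minimal, then $\phi(0)=0$, $\phi$ is subadditive, $\phi(u)+\phi(r-u)=1$ for all $u$, and $\pi(v)=\lim_{h\to0^+}\phi(hv)/h$.* □

It follows that $\phi\le\phi^{\bar0}$, that $\phi$ is Lipschitz, and that $P(\pi)$ is a lattice-free convex set with $f$ in its interior. Conversely, a valid pair is minimal if $P(\pi)$ is maximal lattice-free, $\pi$ is the gauge of $K$, and $\phi(u)+\phi(r-u)=1$ for all $u$.

We view a minimal $\phi$ as a random variable on $I^2$, with distribution function $F_\phi(t)=|\{\phi<t\}|$. Its distribution is symmetric about $\frac12$.

**Definition 1.** *For random variables $Z,Z'$ in $[0,1]$ that are symmetric about $\frac12$, write $Z\preceq Z'$ if $\mathbb E(t-Z)_+\le\mathbb E(t-Z')_+$ for all $t\le\frac12$.* □

By symmetry the inequality then holds for all $t$. So $\preceq$ is the usual convex order: $\mathbb E\Phi(Z)\le\mathbb E\Phi(Z')$ for every continuous convex $\Phi$. Put $\operatorname{Vol}(Z)=-\mathbb E\ln Z$. The identity

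$$-\ln x=1-x+\int_0^1(t-x)_+\,t^{-2}\,dt$$

shows that $Z\preceq Z'$ implies $\operatorname{Vol}(Z)\le\operatorname{Vol}(Z')$. When these values are finite, equality forces equal distributions.

**Definition 2.** *The lattice width $\operatorname{wd}(P)$ of a convex set $P$ is the least length of an interval $\{k\cdot x:x\in P\}$ with $k\in\mathbb Z^2\setminus\{0\}$. The lattice diameter $\operatorname{diam}(P)$ is the supremum of all $\ell$ such that $\ell z\in P-P$ for some $z\in\mathbb Z^2\setminus\{0\}$.* □

A lattice-free set with $\operatorname{wd}>1$ is bounded. Every lattice-free set has $\min\{\operatorname{wd},\operatorname{diam}\}\le2$. Indeed, if it has a horizontal chord of length $\ell>1$ and height $h$, then the horizontal chords longer than 1 fill an open strip of height at least $h(1-1/\ell)$, and this cannot exceed 1.

A maximal lattice-free triangle is of *type 1* if its vertices are integral and each side has one integral point in its relative interior. It is of *type 3* if it contains exactly three integral points, and of *type 2* otherwise [9].

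**Definition 3.** *Let $1<\omega\le2$. A set is an $\omega$-cross for a lattice $\Lambda$ if, in coordinates given by some basis of $\Lambda$, it is the convex hull of a vertical segment of length $\omega$ and a horizontal segment of length $\omega/(\omega-1)$ that meet.* □

**Theorem 3 (Averkov and Wagner [2], Theorem 2.2 and Lemma 5.2).** *Let $P\subseteq\mathbb R^2$ be a closed lattice-free convex set with lattice width $w$.*

1. *If $1<w\le2$, then $|P|\le w^2/(2(w-1))$, with equality if and only if $P$ is a $w$-cross for $\mathbb Z^2$.*
2. *If $w>2$, then $|P|<2$. If $P$ is also maximal, it is a triangle of type 3.* □

We will average linear inequalities using the following coupling theorem.

**Theorem 4 (Wang and Wang [16]).** *Consider $k$ distributions with supports $[a_i,b_i]$ and means $\mu_i$. Suppose that their densities on these supports are all nonincreasing or all nondecreasing, and that*

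$$\sum a_i+\max(b_i-a_i)\le\sum\mu_i\le\sum b_i-\max(b_i-a_i).$$

*Then there are random variables with these distributions whose sum is constant.* □

We also use a consequence of Kneser's inequality [15]: if finitely many nonempty open subsets of $\mathbb R/\mathbb Z$ have total measure greater than 1, then their sum is $\mathbb R/\mathbb Z$.

## 3 Distribution of the Integer Coefficients: A General Bound

Fix $1<\omega\le2$ and put $\lambda=1/\omega$. Let $Z_\omega=(1-\lambda)U_1+\lambda U_2$, where $U_1,U_2$ are independent and uniform on $[0,1]$. For $0<t\le\frac12$ its distribution function is

$$F_\omega(t)=\omega\int_0^1\bigl(t-(1-\lambda)x\bigr)_+\,dx .$$

Restricting the integral to $[0,\alpha]$, and then taking $\alpha=2t$, gives

$$t\le\frac{\lambda F_\omega(t)}{\alpha}+\frac{(1-\lambda)\alpha}{2}\quad(0<\alpha\le1),\qquad F_\omega(t)\ge2t^2. \tag{2}$$

The proof of Theorem 1 in [5] uses a sumset inequality to rearrange $\phi$ into a monotone function of one variable. We follow that idea, but rearrange the two coordinates separately, so that the dimensions of $P(\pi)$ are not lost. Weighting each set by its longest section comes from Bonnesen's form of the Brunn–Minkowski inequality; see [10].

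A *staircase* is a nonempty open set $Y\subseteq(0,1)^2$ that contains $(0,x]\times(0,y]$ whenever it contains $(x,y)$. Its *length* and *height* are the suprema of the first and second coordinates on $Y$.

**Proposition 1.** *Let $Y_1,\dots,Y_k$ be staircases whose lengths sum to at least $\omega$ and whose heights sum to at least $\omega$. Suppose that $Y_1+\dots+Y_k$ contains no point $\ge(1,1)$. If $\sigma_i\in(0,\frac12]$ and $|Y_i|\ge F_\omega(\sigma_i)$ for all $i$, then $\sum\sigma_i\le1$.*

*Proof.* Let $\alpha_i$ and $\beta_i$ be the length and height of $Y_i$, and put $\alpha=\sum\alpha_i$ and $\beta=\sum\beta_i$. Define $h_i(x)=\sup\{y:(x,y)\in Y_i\}$ for $0<x<\alpha_i$, and $h_i(x)=\beta_i=h_i(0^+)$ for $x\le0$. The hypothesis gives

$$\sum h_i(x_i)\le1\quad\text{whenever }x_i<\alpha_i\text{ for all }i\text{ and }\sum x_i\ge1. \tag{3}$$

*Case 1: $\max\{\alpha,\beta\}\ge2$.* The hypotheses are symmetric in the two coordinates, so assume $\alpha\ge2$. For small $\epsilon>0$, let $x_i$ be uniform on $[0,\alpha_i]$ with probability $p$, and uniform on $[0,\epsilon\alpha_i]$ otherwise. Choose $p$ so that $p+(1-p)\epsilon=2/\alpha$.

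The densities are nonincreasing, the means sum to 1, and $\max\alpha_i\le1\le\alpha-\max\alpha_i$. By Theorem 4 we may assume $\sum x_i=1$. Taking expectations in (3) and letting $\epsilon\to0$ gives

$$\frac2\alpha\sum\frac{|Y_i|}{\alpha_i}+\Bigl(1-\frac2\alpha\Bigr)\beta\le1 .$$

Since $\beta\ge\omega$, we obtain $\sum|Y_i|/\alpha_i\le\omega-(\omega-1)\alpha/2$. Hence, by (2),

$$\sum\sigma_i\le\lambda\sum\frac{|Y_i|}{\alpha_i}+\frac{(1-\lambda)\alpha}2\le1 .$$

*Case 2: $\alpha,\beta<2$.* Let $\theta_i\in(0,\frac12]$ be weights with sum 1, to be chosen below. By Theorem 4 there are $\xi_i$, uniform on $[0,2\theta_i(\alpha-1)]$, with sum $\alpha-1$. Applying (3) to $x_i=\alpha_i-\xi_i$ gives

$$\beta-1\le\sum\mathbb E\bigl(\beta_i-h_i(x_i)\bigr)\le\sum\frac{\alpha_i\beta_i-|Y_i|}{2\theta_i(\alpha-1)} .$$

Therefore

$$\sum\frac{|Y_i|}{2\theta_i}\le\sum\frac{\alpha_i\beta_i}{2\theta_i}-(\alpha-1)(\beta-1). \tag{4}$$

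We choose the weights so that the right side is at most 1. If all $\alpha_i\le\alpha/2$, take $\theta_i=\alpha_i/\alpha$. The right side is then $1-(2-\alpha)(2-\beta)/2$.

Otherwise, say $\alpha_1>\alpha/2$, and put $\alpha'=\alpha-\alpha_1>0$ and $\beta'=\beta-\beta_1$. Take $\theta_1=\frac12$ and $\theta_i=\alpha_i/(2\alpha')$ for $i\ge2$. Since $\alpha'<\alpha_1\le1$ and $\beta_1\le1$, the right side is

$$1-(1-\alpha_1)(1-\beta')-(1-\alpha')(1-\beta_1)\le1-(1-\alpha_1)(2-\beta)\le1 .$$

In both situations, the Cauchy–Schwarz inequality, (2) and (4) give

$$\Bigl(\sum\sigma_i\Bigr)^2\le\sum\frac{\sigma_i^2}{\theta_i}\le\sum\frac{|Y_i|}{2\theta_i}\le1 .\qquad\square$$

**Proposition 2.** *Let $(\phi,\pi)$ be minimal, and let $P(\pi)$ have lattice width and lattice diameter at least $\omega$. Let $s_1,\dots,s_k\in(0,\lambda]$ have sum 1. If $\sigma_i\in(0,\frac12]$ and $F_\phi(s_i)\ge F_\omega(\sigma_i)$ for all $i$, then $\sum\sigma_i\le1$.*

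*Proof.* After a unimodular change of coordinates, $K$ contains a horizontal segment of length $\omega$. Its height is at least $\omega$.

Let $X_i=\{\phi<s_i\}$, and let $m_i(\eta)$ be the measure of the horizontal section of $X_i$ at height $\eta\in\mathbb R/\mathbb Z$. Since $X_i$ is open, so is each set $\{m_i>x\}$. Define

$$Y_i=\bigl\{(x,y):x>0,\ 0<y<|\{m_i>x\}|\bigr\}.$$

This is a staircase with area $|X_i|$, length $\sup m_i$ and height $|\{m_i>0\}|$. We have $X_i\supseteq\mathbb P(s_i\operatorname{int}K)$ and $s_i\omega\le1$. So the length and height of $Y_i$ are both at least $s_i\omega$.

Suppose that points $(x_i,y_i)\in Y_i$ have sum $\ge(1,1)$. The sets $\{m_i>x_i\}$ have total measure greater than 1, so they contain points $\eta_i$ with sum $r_2$. The sections of the $X_i$ at the heights $\eta_i$ also have total measure greater than 1. Hence $r\in X_1+\dots+X_k$. Subadditivity gives $\phi(r)<\sum s_i=1$, a contradiction. Thus Proposition 1 applies. □

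**Theorem 5.** *Let $1<\omega\le2$. Let $(\phi,\pi)$ be minimal for (1), and let $P(\pi)$ have lattice width and lattice diameter at least $\omega$. Then $\phi\preceq Z_\omega$. In particular, with $\lambda=1/\omega$,*

$$\operatorname{Vol}(\phi)\le\frac32+\frac{\lambda\ln\lambda}{2(1-\lambda)}+\frac{(1-\lambda)\ln(1-\lambda)}{2\lambda}. \tag{5}$$

*Proof.* Assume $\omega<2$; the case $\omega=2$ follows by taking a limit. Write $Z=Z_\omega$ and

$$g(\sigma)=\inf\{s:F_\phi(s)>F_\omega(\sigma)\},\qquad0<\sigma<1 .$$

Then $g$ is nondecreasing and $g(Z)$ has the distribution of $\phi$. By symmetry, $g\le\frac12$ on $(0,\frac12)$ and $g\ge\frac12$ on $[\frac12,1)$.

*Step 1: if $\sigma_1,\dots,\sigma_k\in(0,\frac12)$ have sum 1, then $\sum g(\sigma_i)\ge1$.*

Suppose not. Since $g(\sigma_i)\le\frac12<\lambda$ and $k\lambda>1$, there are $s_i\in(g(\sigma_i),\lambda]$ with sum 1. They satisfy $F_\phi(s_i)>F_\omega(\sigma_i)$. Increasing the $\sigma_i$ slightly contradicts Proposition 2.

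*Step 2: $\mathbb E\bigl[(g(Z)-Z)\mathbf 1_{Z<b}\bigr]\ge0$ for $0<b\le\frac12$.*

On $[0,\frac12]$ the density of $Z$ is proportional to $\min\{x,1-\lambda\}$, which is nondecreasing and concave. So the mean $\mu(a,b)$ of $Z$ conditioned on $[a,b]$ satisfies

$$\frac{a+b}2\le\mu(a,b)\le\frac{a+2b}3. \tag{6}$$

The interval $(1/b,3/(2b)]$ has length at least 1, so it contains an integer $k$, and $k\ge3$. Since $\mu(0,b)\le1/k<b$, there is $a\in[0,b)$ with $\mu(a,b)=1/k$. By (6) and Theorem 4, $k$ copies of this conditional distribution can be coupled to have sum 1. Step 1 then gives

$$\mathbb E\bigl[(g(Z)-Z)\mathbf 1_{a<Z<b}\bigr]\ge0 .$$

If $a>0$, repeat with $a$ in place of $b$. As $a<1/k$, the next integer is larger than $k$. So the endpoints reach 0 or tend to 0, and summing proves the claim.

*Step 3.* Let $t\le\frac12$. The set $\{g<t\}$ is an interval from 0 to some $b\le\frac12$, possibly empty. By Step 2,

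$$\mathbb E(t-g(Z))_+=\mathbb E\bigl[(t-g(Z))\mathbf 1_{Z<b}\bigr]\le\mathbb E\bigl[(t-Z)\mathbf 1_{Z<b}\bigr]\le\mathbb E(t-Z)_+ .$$

Thus $\phi\preceq Z$. Direct integration shows that the right side of (5) is $\operatorname{Vol}(Z)$. □

## 4 Triangles with a Unique Lifting Function

We now determine when Theorem 5 is tight. Under its hypotheses, let $\Lambda=\{u\in\mathbb R^2:\phi(u)=0\}$. The image of $\Lambda$ in $I^2$ is a closed subsemigroup of a compact group, hence a subgroup. By subadditivity, $\phi$ is $\Lambda$-periodic.

Since $\phi$ is Lipschitz, Theorem 2 gives $\phi(v)=\pi(v)+o(\|v\|)$ as $v\to0$. As $K$ is bounded, 0 is an isolated zero of $\phi$. So $\Lambda$ is a lattice containing $\mathbb Z^2$, and

$$\lim_{t\to0^+}\frac{F_\phi(t)}{t^2}=\frac{|K|}{\det\Lambda}. \tag{7}$$

The interior of $P(\pi)$ contains no point $z\in\Lambda$, because $\pi(z-f)\ge\phi(r)=1$.

**Theorem 6.** *Under the hypotheses of Theorem 5, equality holds in (5) if and only if $P(\pi)$ is an $\omega$-cross for $\Lambda$. In that case $\phi$ has the distribution of $Z_\omega$. Moreover, $\Lambda=\mathbb Z^2$ whenever $P(\pi)$ is maximal lattice-free.*

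*Proof.* Suppose that equality holds. Then $\phi$ and $Z_\omega$ have the same distribution, and (7) gives

$$\frac{|K|}{\det\Lambda}=\frac{\omega^2}{2(\omega-1)}\ge2 .$$

The dual lattice of $\Lambda$ is contained in $\mathbb Z^2$, so the lattice width of $P(\pi)$ with respect to $\Lambda$ is at least $\omega$. The function $w^2/(2(w-1))$ is strictly decreasing on $(1,2]$. Theorem 3, applied to $\Lambda$, shows that this width equals $\omega$ and that $P(\pi)$ is an $\omega$-cross.

Conversely, let $P(\pi)$ be an $\omega$-cross for $\Lambda$. Use the coordinates of Definition 3 and work modulo $\Lambda$, which does not change the distribution of $\phi$. For $t\le\frac12$, the set $tK$ has height $t\omega\le1$. It is the union of at most two triangles on a common horizontal base of length $t/(1-\lambda)$. Hence

$$F_\phi(t)\ge|\mathbb P(tK)|=\int_0^{t\omega}\min\Bigl\{1,\frac{t-\lambda y}{1-\lambda}\Bigr\}\,dy=F_\omega(t).$$

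So $Z_\omega\preceq\phi$, and Theorem 5 gives equality.

Finally, let $P(\pi)$ be maximal. Choose integral points in the relative interiors of three different sides. Apart from its vertices, the triangle they span lies in the interior of $P(\pi)$. It is therefore an empty lattice triangle for both $\mathbb Z^2$ and $\Lambda$. The two lattices have the same determinant, so they coincide. □

**Corollary 1.** *Let $P(\pi)$ be a triangle of type 1 or 2 with lattice width $\omega$. Then $(\phi^{\bar0},\pi)$ satisfies the hypotheses of Theorem 5 and attains its bound. Such a triangle exists for every $\omega\in(1,2]$ and every $f\notin\mathbb Z^2$. No minimal lifting of a triangle of type 3 attains the bound.*

*Proof.* For types 1 and 2, the pair $(\phi^{\bar0},\pi)$ is minimal [8, 9]. Up to a unimodular map, the triangle has a horizontal side containing $(0,0)$ and $(1,0)$, and its other sides pass through $(0,1)$ and $(1,1)$ [9]. The apex lies over the base. By similar triangles, the base length $\ell$ and the height $h$ satisfy $1/\ell+1/h=1$. So the triangle is a cross with lattice width $\omega=\min\{\ell,h\}$ and lattice diameter at least $\max\{\ell,h\}$. Theorem 6 applies.

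The apex $(\frac12,\omega)$ realizes a given $\omega$. The interior of this triangle contains an empty lattice triangle minus its vertices, so some unimodular image of it has $f$ in its interior.

In a lattice-free cross, the horizontal chords longer than 1 fill an open strip of width exactly 1, which must be bounded by lattice lines. The same holds for the vertical chords. The two strips meet in a unit square whose corners lie in the cross. So the cross contains four integral points and is not of type 3. □

*Example 1.* The type 3 triangle of [8, Example 1] has lattice width $5/3$ and lattice diameter $8/5$. By (5) with $\omega=8/5$, all of its minimal liftings have $\operatorname{Vol}(\phi)<0.815$. □

## 5 Triangles with Exactly Three Integral Points

Let $P(\pi)$ be a triangle of type 3 with vertices $f+d^i$ and area $A$. By [2, Lemmas 4.2 and 5.1], the vertices can be labelled so that the integral points of the triangle have barycentric coordinates

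$$z^1=(0,p_1,q_1),\qquad z^2=(q_2,0,p_2),\qquad z^3=(p_3,q_3,0).$$

Here $q_i=1-p_i\in(0,1)$, and $s_k=p_i+p_j-1>0$ for $\{i,j,k\}=\{1,2,3\}$. The same lemmas show that all such parameters occur, and that

$$A=\frac1{2(p_1p_2p_3+q_1q_2q_3)},\qquad\operatorname{wd}(P(\pi))=2A\min p_i. \tag{8}$$

As in [7], we add one dimension. Let $\Theta:\mathbb R^2\times\mathbb R\to\mathbb R^3$ be the linear map sending $(d^i,1)$ to the $i$th unit vector. The coordinates of $\Theta(u,t)$ sum to $t$, and $\Theta(u,t)\ge0$ if and only if $\pi(u)\le t$. For fixed $t$ and $y=\Theta(u,t)$, we have $du=2A\,dy_1dy_2$.

The image of $\mathbb Z^2\times\{0\}$ is the lattice $\Gamma$ spanned by the differences $z^i-z^j$. So the epigraph of $\phi^{\bar0}$ is mapped to $E=\Gamma+\mathbb R^3_+$. Define

$$C=[q_2,p_3]\times[-s_2,0]\times[0,s_3].$$

This box has side lengths $s_1,s_2,s_3$ and center $\gamma=(z^2+z^3-z^1)/2$. Modulo $\Gamma$, the reflection $y\mapsto2\gamma-y$ corresponds to $(u,t)\mapsto(r-u,1-t)$. The next statement is a three-dimensional counterpart of the dissection in [8, Sect. 6].

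**Proposition 3.** *We have $\mathbb R^3=E\cup(2\gamma-E)\cup(C+\Gamma)$. The translates of $C$ by $\Gamma$ have disjoint interiors.*

*Proof.* Delete the first coordinate. This maps $\Gamma$ bijectively onto the lattice spanned by $(p_1,-s_3)$ and $(s_2,q_1)$. The rectangles

$$R_1=[0,p_1]\times[0,q_1],\qquad R_2=[-s_2,0]\times[0,s_3]$$

form an L-shape, and its translates by this lattice are the standard tiling of the plane by that shape. Since $C$ projects onto $R_2$, the second claim follows.

A point $y$ over $R_1$ satisfies $y\ge0$ or $y\le z^1$. A point $y$ over $R_2$ satisfies $y\ge z^3-z^1$ if $y_1\ge p_3$, satisfies $y\le z^2$ if $y_1\le q_2$, and otherwise lies in $C$. As $z^1,z^2\in2\gamma+\Gamma$, the first claim follows. □

Inside the box we need an inequality of Erdős–Ko–Rado type. Its main case uses Katona's circle method [14]. For $0<a\le b\le c$ and $\delta\ge0$, let

$$H_\delta=\Bigl\{x\in\mathbb R^3:|x_1|\le\tfrac a2,\ |x_2|\le\tfrac b2,\ |x_3|\le\tfrac c2,\ x_1+x_2+x_3=-\delta\Bigr\},$$

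and let $H_\delta^+=H_\delta\cap\{x_1\ge0\}$. Areas in this plane are measured by $dx_1dx_2$.

**Proposition 4.** *Let $X\subseteq H_\delta$ be a Borel set such that no $x,x'\in X$, distinct or not, satisfy $x+x'\le0$. Then $|X|\le|H_\delta^+|$.*

*Proof.* For $0<\rho\le a/2$, put

$$\rho_1=\rho,\qquad\rho_2=\rho+\frac{b-a}2,\qquad\rho_3=\rho+\frac{c-a}2 .$$

Let $R_\rho$ be the intersection of $H_\delta$ with the boundary of $\prod[-\rho_i,\rho_i]$. Measure length along an edge of $R_\rho$ by the change in either nonconstant coordinate. Area is then the integral of length with respect to $\rho$. So it suffices to compare the lengths of $X$ and $H_\delta^+$ on each $R_\rho$. Put $N=\rho_1+\rho_2+\rho_3$ and $n=N-\delta$.

*Case 1: $n<2\rho_1$.* Here $R_\rho$ is empty or is the boundary of the triangle given by $x_i\ge-\rho_i$. Each $x\in X\cap R_\rho$ has a positive coordinate $x_i=e\le n-\rho_1$. Its other coordinates satisfy $x_j\le n-\rho_i-\rho_j-e<-e$.

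Two such points with the same $e$ and different indices $i$ would have a negative sum. So each value of $e$ accounts for at most two points of $X\cap R_\rho$. The length of this set is therefore at most $2(n-\rho_1)_+$, which is the length of $H_\delta^+\cap R_\rho$.

*Case 2: $2\rho_1\le n\le2\rho_1+2\rho_2$.* Divide a circle of length $2N$ into arcs $I_1,I_2,I_3$ of lengths $2\rho_i$. For an arc $J$ of length $n$, put $x_i(J)=|J\cap I_i|-\rho_i$. Some $I_i$ has no end of $J$ in its interior, so $x(J)\in R_\rho$. As $J$ rotates, $x(J)$ runs once around $R_\rho$ at unit speed, pausing while both ends of $J$ lie in the same $I_i$.

Arcs $J,J'$ with disjoint interiors give $x(J)+x(J')\le0$. So the arcs with $x(J)\in X$ overlap pairwise. Fix one of them. Every other one has an end inside it, and the two arcs that start and finish at a given point cannot both occur. These arcs therefore have measure at most $n$, and so $X\cap R_\rho$ has length at most $n$.

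The arcs containing the midpoint of $I_1$ have measure $n$. They satisfy $x_1(J)\ge0$, since $n\ge2\rho_1$. A pause among them would need $J$ strictly inside $I_1$, or the complement of $J$ strictly inside some $I_i$. The bounds on $n$ exclude both. So $H_\delta^+\cap R_\rho$ has length at least $n$.

*Case 3: $n>2\rho_1+2\rho_2$.* The bound on $|x_3|$ is now inactive. The involution $x\mapsto(0,0,-2\delta)-x$ preserves $R_\rho$ and its length measure, and maps $X$ into its complement. So $X$ occupies at most half of $R_\rho$, while $H_\delta^+$ occupies exactly half. □

**Proposition 5.** *Let $(\phi,\pi)$ be minimal, with $P(\pi)$ of type 3. Let $a\le b\le c$ be the numbers $s_1,s_2,s_3$ in increasing order. Then, for $0\le t\le\frac12$,*

$$F_\phi(t)\le At^2+2A\,|H^+_{1/2-t}| .$$

*Proof.* If $\phi(u)<t$, then $\phi^{\bar0}(r-u)\ge\phi(r-u)>1-t$, so $\Theta(u,t)\notin2\gamma-E$. By Proposition 3, either $u\in\mathbb P(tK)$ or $u$ has a representative with $\Theta(u,t)\in C$. The first set has measure at most $At^2$. For the second, let

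$$X=\{\Theta(u,t)-\gamma:\phi(u)<t,\ \Theta(u,t)\in C\}.$$

Suppose that two points of $X$, coming from $u$ and $u'$, have sum $\le0$. Then $\phi^{\bar0}(r-u-u')\le1-2t$, and subadditivity gives $\phi(r)<1$. This is impossible, so Proposition 4 applies to $X$ after a permutation of the coordinates. □

## 6 Lattice Width Greater than Two

Let $T_s$ be the triangle of type 3 with $p_1=p_2=p_3=(1+s)/2$. By (8), its area and lattice width are

$$A_s=\frac2{1+3s^2},\qquad w_s=\frac{2(1+s)}{1+3s^2}.$$

As $s$ runs through $(0,2/\sqrt3-1]$, the width $w_s$ increases through $(2,1+2/\sqrt3]$. We keep $s$ in this range, so $s<\frac16$. As in Corollary 1, every $f\notin\mathbb Z^2$ lies in the interior of a unimodular image of $T_s$.

For $P(\pi)=T_s$, put $v_0=\frac12d^1-sd^2$ and $V=\frac12-s$, and define the fill-in function

$$\phi_s(u)=\min_{j\in\mathbb Z_+}\bigl\{jV+\phi^{\bar0}(u-jv_0)\bigr\}.$$

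Up to a cyclic relabelling of the vertices, this is the function of [8, Theorem 6]. That theorem assumes that $V$ is the lifting coefficient of $v_0$, so we verify minimality directly.

**Proposition 6.** *The pair $(\phi_s,\pi)$ is minimal, and it attains the bound of Proposition 5 for every $t\le\frac12$.*

*Proof.* Put $p=(1+s)/2$ and $q=1-p$. We first show that

$$\text{every point of }z^1+\Gamma\text{ has a coordinate at least }p. \tag{9}$$

Such a point is $\sum n_iz^i$, with integers $n_i$ summing to 1. With indices taken modulo 3, its coordinates are $q(1-n_{i+1})+sn_i$. Some $i$ has $n_i\ge1$ and $n_{i+1}\le0$, and the corresponding coordinate is at least $q+s=p$.

By subadditivity, the pair is valid if $jV+\phi^{\bar0}(r-jv_0)\ge1$ for all $j\ge0$. This holds for $j=0$ because $T_s$ is lattice-free, and for $j\ge3$ because $V>\frac13$.

We have $2\gamma=(1,-s,s)$ and $\Theta(v_0,V)=(\frac12,-s,0)$. So the conditions for $j=1$ and $j=2$ say that $(\frac12,0,s)$ and $(0,s,s)$ are not in the interior of $E$. The first follows from (9), since $z^1+(\frac12,0,s)=(\frac12,p,p)$. The second follows from the case $j=0$, since $(0,s,s)\le z^1$.

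The image of the epigraph of $\phi_s$ contains $E$ and the half box $C^+=\{y\in C:y_1\ge\frac12\}$. Since $C=C^+\cup(2\gamma-C^+)$, Proposition 3 shows that for all $u$ and $t$, either $\phi_s(u)\le t$ or $\phi_s(r-u)\le1-t$. Thus $\phi_s(u)+\phi_s(r-u)\le1$. Validity gives the reverse inequality, so the pair is minimal.

For $t\le\frac12$, the set $\{\phi_s<t\}$ contains the images in $I^2$ of the interior of $tK$ and of the section of $\operatorname{int}C^+$ at level $t$. It remains to rule out overlaps.

- In a triangle, the longest chord in a primitive lattice direction, multiplied by the width across that direction, is twice the area, both being measured in lattice units. Hence $\operatorname{diam}(T_s)=2A_s/w_s=1/p<2$, and $\mathbb P$ is injective on $tK$.
- The translates of $\operatorname{int}C$ are disjoint by Proposition 3.
- The set $\operatorname{int}C$ misses $E$ by (9), since $z^1+C=[q,p]^3$.

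So the two areas add, and the bound is attained. □

**Theorem 7.** *Let $0<s\le2/\sqrt3-1$. Let $(\phi,\pi)$ be minimal for (1), with $P(\pi)$ maximal lattice-free and of lattice width at least $w_s$. Then $F_\phi(t)\le F_{\phi_s}(t)$ for all $t\le\frac12$. In particular, $\phi\preceq\phi_s$ and $\operatorname{Vol}(\phi)\le\operatorname{Vol}(\phi_s)$.*

*Proof.* By Theorem 3, $P(\pi)$ is of type 3. Let $\varepsilon_1\le\varepsilon_2\le\varepsilon_3$ be the numbers $2p_i-1$ in increasing order, and put $\eta=\varepsilon_1\varepsilon_2+\varepsilon_1\varepsilon_3+\varepsilon_2\varepsilon_3$. By (8),

$$A=\frac2{1+\eta},\qquad\operatorname{wd}(P(\pi))=A(1+\varepsilon_1).$$

The sides of the box are

$$a=\frac{\varepsilon_1+\varepsilon_2}2,\qquad b=\frac{\varepsilon_1+\varepsilon_3}2,\qquad c=\frac{\varepsilon_2+\varepsilon_3}2 .$$

Since the width exceeds 2, we have $\eta<\varepsilon_1$. The identity $\eta-\varepsilon_1=4ab-\varepsilon_1(1+\varepsilon_1)$ then gives $\varepsilon_1>0$. It follows that $A>1$, $2\varepsilon_3<1$ and $c<a+b$. Also $\eta\ge3\varepsilon_1^2$, so $w_s\le2(1+\varepsilon_1)/(1+3\varepsilon_1^2)$. Hence $\varepsilon_1\ge s$ and $A\le A_s$.

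We compute $|H^+_{1/2-t}|$ by inclusion and exclusion in the half box with sides $a/2,b,c$. Since $c<a+b$, the bound of Proposition 5 for $t\le\frac12$ becomes

$$B(t)=A\bigl[t^2+(t-t_1)_+^2-(t-t_2)_+^2-(t-t_3)_+^2\bigr],$$

where

$$t_1=\frac{1-b-c}2>0,\qquad t_2=t_1+\frac a2=\frac{1-\varepsilon_3}2,\qquad t_3=t_1+b .$$

Using $4bc=\eta+\varepsilon_3^2$, we find $B(\frac12)=\frac12$ and $B'(\frac12)=\operatorname{wd}(P(\pi))$.

Let $B_s$ be the same function for $T_s$. Its breakpoints are $\frac12-s$, $\frac{1-s}2$ and $\frac12$, and $B_s=F_{\phi_s}$ by Proposition 6. We show that $\Delta=B_s-B$ is nonnegative on $[0,\frac12]$. Put $t_0=\min\{t_2,\frac12-s\}$, so that $t_1\le t_0$.

1. On $[0,t_1]$ we have $B_s(t)\ge A_st^2\ge At^2=B(t)$.
2. On $(t_2,\frac12)$ we have $B''\le2A\le B_s''$. On $(t_0,t_2)$ we have $B''=4A\le4A_s=B_s''$, since $t_2\le\frac{1-s}2$. So $\Delta$ is convex on $[t_0,\frac12]$. It is nonnegative there, because $\Delta(\frac12)=0$ and $\Delta'(\frac12)\le0$.
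3. On $(t_1,t_0)$ we have $\Delta''=2A_s-4A<0$, and $\Delta$ is nonnegative at both endpoints.

Thus $F_\phi\le B\le F_{\phi_s}$ on $[0,\frac12]$. Integrating gives $\phi\preceq\phi_s$. □

## 7 Conclusion

Each of the three families of lifting functions in [8] contains solutions of an extremal problem. For $1<\omega\le2$, the liftings of triangles of types 1 and 2 with lattice width $\omega$ cut off the most volume among all minimal two-row inequalities with lattice width and diameter at least $\omega$. For lattice widths above 2, the one-point fill-in functions of the triangles $T_s$ do so among inequalities with a maximal lattice-free set.

These results do not predict computational performance, and the ranking depends on the criterion. The same functions also maximize $\int\phi^2$, so in their classes they are the weakest for the Euclidean distance criterion discussed in [5].

Three questions remain open. We have not proved that the hypothesis on the lattice diameter can be dropped from Theorem 5; for a set whose diameter is smaller than its width, the theorem gives only the bound for the diameter. We have not extended Theorem 7 to sets that are not maximal. Finally, our proofs apply only to two rows.
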